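# SHORT PROOFS FOR INVERSE REINFORCEMENT LEARNING IN STATE-ADVERSARIAL MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with corrupted observations needs an attainable notion of optimality and a reliable way to learn from demonstrations. The paper *Robust Inverse Reinforcement Learning under State Adversarial Perturbations* states one main theorem for each need, and we give short, self-contained proofs of both. An optimal policy exists because the worst-case expected return is an infimum of polynomials. The iteration bound for State-Adversarial Max-Margin IRL (SAMM-IRL) follows from one telescoping inequality, which also removes a logarithm and a factor of the feature dimension from the stated bound. As usual in apprenticeship learning, this bound concerns a mixture of the computed policies. We show that it is false for the last policy alone.

## 1 INTRODUCTION

A controller acts on what its sensors report, and an attacker may be able to alter those reports. State-Adversarial Markov Decision Processes (SA-MDPs) model this situation (Zhang et al., 2020). In an SA-MDP there may be no policy that is best from every initial state. This is an obstacle for Inverse Reinforcement Learning (IRL), which usually presumes an optimal expert.

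The paper named above, hereafter *the source*, averages the worst-case value over the initial state and calls the resulting criterion Resilient State Optimality (RSO). Its Theorem 2 asserts that an RSO-optimal policy exists. Its Theorem 4 bounds the number of iterations SAMM-IRL needs to match an expert's feature expectations.

We prove the existence theorem exactly as stated, without a Bellman equation or any continuity of the infinite-horizon return. We then prove a sharper iteration bound under the same hypotheses, without a contraction estimate or an optimization convergence theorem. The second result requires one correction. The source's proof tracks convex combinations of feature expectations, whereas its pseudocode returns the last policy. We return the corresponding mixture and prove that the last policy cannot replace it.

## 2 RELATED WORK

Zhang et al. (2020) introduced SA-MDPs and established the existence of optimal adversaries. The closest existence result is Theorem 4.11 of Han et al. (2024), which treats the same averaged criterion for several agents. Its proof uses the Weierstrass M-test, the uniform limit theorem and the extreme value theorem. Kaplowitz et al. (2026) prove existence for history-dependent agents, and Grand-Clément (2026) treats uncertain transitions. Our proof borrows two standard ideas. An infimum of continuous functions is upper semicontinuous, and nonpositive rewards make truncation monotone, as in negative dynamic programming (Strauch, 1966; Schäl, 1975).

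Max-Margin IRL, its mixed output and the contraction analysis followed by the source are due to Abbeel & Ng (2004). Zahavy et al. (2020) removed the logarithm for the projection variant by invoking the Frank–Wolfe convergence theorem. Zahavy et al. (2021) identified the max-margin variant with fully corrective Frank–Wolfe. In classification, Li & Long (2002) proved the perceptron mistake bound for repeated margin maximization.

The inequality we telescope is the one used by Blackwell (1956) for approachability and by Novikoff (1962) for the perceptron. A similar comparison drives greedy approximation (Jones, 1992). The equality of margin and distance to the convex hull is also classical. Ramdas & Peña (2016) discuss it together with the $1/\varepsilon^2$ bounds for the normalized perceptron and the von Neumann–Gilbert algorithm. We claim neither these devices nor the order of the rate as new. Our contribution is to apply them directly, so that the intermediate results of the earlier proofs become unnecessary.

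## 3 BACKGROUND

We recall the model, the feature expectations and the algorithm. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.1 STATE-ADVERSARIAL MARKOV DECISION PROCESS

An SA-MDP has finite state and action sets $\mathcal S,\mathcal A$, nonempty perturbation sets $B(s)\subseteq\mathcal S$, a reward $R(s,a,s')$, a transition kernel $P$, an initial distribution $P_0$ and a discount factor $\gamma\in[0,1)$. A *policy* assigns a distribution $\pi(\cdot|s)$ on $\mathcal A$ to each state. The set $\Pi$ of policies is a finite product of simplices, hence compact.

An *adversary* is a map $\nu$ with $\nu(s)\in B(s)$. Under $\pi\circ\nu$, the process follows $A_t\sim\pi(\cdot|\nu(S_t))$ and $S_{t+1}\sim P(\cdot|S_t,A_t)$, and its value is

$$V_{\pi\circ\nu}(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(S_t,A_t,S_{t+1})\,\Big|\,S_0=s\Big].\tag{1}$$

We write $V^n_{\pi\circ\nu}(s)$ for the same expectation with the sum restricted to $t<n$.

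The *optimal adversary* $\nu^*(\pi)$ is defined by $V_{\pi\circ\nu^*(\pi)}(s)=\min_\nu V_{\pi\circ\nu}(s)$ for all $s$. The RSO objective is therefore

$$J(\pi)=\mathbb E_{S_0\sim P_0}\big[V_{\pi\circ\nu^*(\pi)}(S_0)\big]=\sum_sP_0(s)\min_\nu V_{\pi\circ\nu}(s).\tag{2}$$

Our existence proof uses only the last expression. To justify the notation, Appendix A.3 checks that one adversary attains all the minima.

### 3.2 FEATURE EXPECTATIONS

Fix features $\phi:\mathcal S\to[0,1]^k$ and an expert $\pi_E\in\Pi$. As in the source, the adversary $\nu_E=\nu^*(\pi_E)$ stays fixed during learning. With $S_0\sim P_0$, the *actual* and *believed* feature expectations are

$$\mu(\pi)=\mathbb E_{\pi\circ\nu_E}\sum_{t\ge0}\gamma^t\phi(S_t),\qquad \tilde\mu(\pi)=\mathbb E_{\pi\circ\nu_E}\sum_{t\ge0}\gamma^t\phi(\nu_E(S_t)).$$

Put $\mu_E=\mu(\pi_E)$ and $\tilde\mu_E=\tilde\mu(\pi_E)$. A *mixture* $\psi$ draws one of finitely many policies at time zero and follows it forever. Its feature expectations are the corresponding convex combinations.

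The following assumption collects the source's hypotheses for the iteration bound.

**Assumption 1.** *For some metric on $\mathcal S$, the map $\phi$ is $L$-Lipschitz and $\nu_E$ moves each state by at most $\delta$. Believed feature expectations are computed exactly. We write $\varepsilon_0=L\delta/(1-\gamma)$.*

### 3.3 SAMM-IRL ALGORITHM

---

**Algorithm 1** SAMM-IRL with mixed output

**Input:** $\tilde\mu_E$, a tolerance $\varepsilon>2\varepsilon_0$ and any $\pi^{(0)}\in\Pi$. For $i=1,2,\dots$:

1. Choose a mixture $\psi^{(i)}$ of $\pi^{(0)},\dots,\pi^{(i-1)}$ minimizing $\|\tilde\mu_E-\tilde\mu(\psi^{(i)})\|$. Return it if this distance is at most $\varepsilon-2\varepsilon_0$.
2. Choose $\mathbf w^{(i)}\in\arg\max_{\|\mathbf w\|\le1}\min_{j<i}\langle\mathbf w,\tilde\mu_E-\tilde\mu(\pi^{(j)})\rangle$.
3. Choose $\pi^{(i)}\in\arg\max_{\pi\in\Pi}\langle\mathbf w^{(i)},\tilde\mu(\pi)\rangle$.

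---

Steps 2 and 3 are the updates of the source's Algorithm 3, with the policy update as specified in its Equation 27. Step 1 affects only the stopping time and the output.

## 4 OPTIMALITY AND CONVERGENCE IN SA-MDPS

### 4.1 RESILIENT STATE OPTIMALITY

The first result is Theorem 2 of the source.

**Theorem 1** (Existence of an RSO-Optimal Policy). *Every SA-MDP with finite state and action sets has a policy $\pi^*\in\Pi$ such that $J(\pi^*)\ge J(\pi)$ for all $\pi\in\Pi$.*

*Proof Sketch.* Shift the rewards to be nonpositive. The infinite horizon then becomes an infimum over finite horizons, which merges with the adversary's minimum. Thus $J$ is an infimum of polynomials on a compact set. The full proof is in Appendix A.1.1. ∎

Taking $B(s)=\{\nu_E(s)\}$ and the reward $\langle\mathbf w^{(i)},\phi(\nu_E(s))\rangle$ shows that the maximum in Step 3 is attained.

**Remark 1.** *The proof needs only that, against a fixed adversary, each finite trajectory has probability polynomial in $\pi$. With $\inf$ in place of $\min$ in (2), it therefore covers any nonempty family of randomized or history-dependent adversaries. It also covers products of several agents' policies, which is the setting of Han et al. (2024).*

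### 4.2 CONVERGENCE ANALYSIS

**Theorem 2** (Iteration Bound). *Under Assumption 1, for every $\varepsilon>2\varepsilon_0$, every initial policy and every way of breaking ties, Algorithm 1 stops at an iteration*

$$T\le\left\lceil\frac{k}{(1-\gamma)^2(\varepsilon-2\varepsilon_0)^2}\right\rceil,\tag{3}$$

*and its output satisfies $\|\mu_E-\mu(\psi^{(T)})\|\le\varepsilon$.*

*Proof Sketch.* Let $p_i$ be the believed error vector of $\psi^{(i)}$. The weight $\mathbf w^{(i)}$ points along $p_i$, so the next policy's error has nonpositive inner product with $p_i$. Consequently $\|ip_i\|^2$ grows by at most $k/(1-\gamma)^2$ per iteration. The full proof is in Appendix A.1.2. ∎

With $\eta=\varepsilon-2\varepsilon_0$, Theorem 4 of the source states

$$T=O\Big(\frac{k^2}{(1-\gamma)^2\eta^2}\log\frac1\eta\Big).$$

Bound (3) implies this and saves a factor of order $k\log(1/\eta)$.

The source's contraction estimate, its Theorem 3, is not needed. It nevertheless follows from the same computation.

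**Corollary 1** (One-Step Contraction). *Let $\psi$ be a mixture with $p=\tilde\mu_E-\tilde\mu(\psi)\ne0$, and let $\pi$ maximize $\langle p,\tilde\mu(\pi)\rangle$. The distance $d$ from $\tilde\mu_E$ to the line through $\tilde\mu(\psi)$ and $\tilde\mu(\pi)$ satisfies*

$$\frac d{\|p\|}\le\frac{\sqrt k}{\sqrt{k+(1-\gamma)^2\|p\|^2}}\le\frac{k}{\sqrt{k^2+(1-\gamma)^2\|p\|^2}}.$$

*Proof.* See Appendix A.1.3. ∎

## 5 COMPARISON AND DISCUSSION

### 5.1 COMPARISON WITH EARLIER PROOFS

Table 1 lists the steps that our proofs remove. Alongside the published arguments, it includes the natural textbook proof of existence.

Table 1: Steps of other proofs that are not needed here

| Result | Route | Steps removed |
|---|---|---|
| Existence | The source | Concavity of $J$ and continuity deduced from it |
| Existence | Han et al. (2024) | M-test and uniform limit theorem |
| Existence | Matrix formula $V=(I-\gamma P_{\pi\circ\nu})^{-1}r_{\pi\circ\nu}$ | Derivation of the formula, invertibility, continuity of inversion |
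| Iterations | The source, after Abbeel & Ng (2004) | Explicit line projection, contraction ratio, logarithmic estimates |
| Iterations | Zahavy et al. (2020; 2021) | Frank–Wolfe theorem, with its descent estimate and step-size recurrence |

The existence proof uses strictly less than continuity of $J$. It remains valid for $\gamma=1$ and $R\le0$, with values in $[-\infty,0]$, where $J$ can be discontinuous. For example, with one state and two actions paying $0$ and $-1$, the objective is $0$ at one policy and $-\infty$ at all others.

For the iteration bound, put $D=\sqrt k/(1-\gamma)$. The Frank–Wolfe estimate quoted by Zahavy et al. (2020) bounds the squared error of a mixture of $i$ iterates by $4D^2/i$. Telescoping gives $D^2/i$.

Our proofs also bypass two gaps in the source.

- Its Equation 17 treats the value as affine in the policy, and the resulting concavity claim is false. Take an unperturbed chain that pays $1$ only if the agent chooses to continue in each of two successive states. Continuing with probability $q$ in both has value $\gamma q^2$.
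- Its Equation 42 replaces the current distance by $2\varepsilon_0$ in the contraction ratio. Its Theorem 3 justifies this only while that distance is at least $2\varepsilon_0$.

### 5.2 THE ROLE OF THE MIXTURE

No bound depending only on $k,\gamma,\varepsilon,\varepsilon_0$ holds for the last policy, or even for the best individual policy computed.

**Proposition 1** (Failure of Individual Iterates). *For every $N\ge1$ there are a finite SA-MDP, an RSO-optimal expert and an initial policy with the following properties. Assumption 1 holds with $k=2$, $\gamma=1/2$, $L=1$ and $\delta=1/100$. However ties are broken, repeating Steps 2 and 3 gives*

$$\|\mu_E-\mu(\pi^{(i)})\|\ge1/3\qquad(0\le i\le N).$$

*Proof.* See Appendix A.2. ∎

Here $\varepsilon=1/4$ exceeds $2\varepsilon_0=1/25$, and $N$ is arbitrary. The source's Theorem 4 is therefore false if read as a statement about the last policy.

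## 6 CONCLUSION

Existence under RSO follows from writing the objective as an infimum of polynomials. The SAMM-IRL iteration bound follows from applying the perceptron inequality to the rescaled error of the best mixture. Like the source, we assume exact feature expectations and exact policy optimization, and we do not address the cost of those computations.

## REFERENCES

*Robust Inverse Reinforcement Learning under State Adversarial Perturbations.* Manuscript (the source).

P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

J. Grand-Clément. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

S. Han, S. Su, S. He, S. Han, H. Yang, S. Zou, and F. Miao. What is the solution for state-adversarial multi-agent reinforcement learning? *TMLR*, 2024. arXiv:2212.02705.

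L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

B. G. Kaplowitz, D. Bohnet Zurcher, A. Agrawal, T. Jafari, C. Schroeder de Witt, and P. W. Goldberg. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.

Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46, 2002.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

A. Ramdas and J. Peña. Towards a deeper geometric, analytic and algorithmic understanding of margins. *Optimization Methods and Software*, 31, 2016. arXiv:1406.5311.

M. Schäl. On dynamic programming: Compactness of the space of policies. *Stochastic Processes and their Applications*, 3, 1975.

R. E. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 37, 1966.

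T. Zahavy, A. Cohen, H. Kaplan, and Y. Mansour. Apprenticeship learning via Frank-Wolfe. *AAAI*, 2020. arXiv:1911.01679.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021. arXiv:2106.00661.

H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, and C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.

## A PROOFS

### A.1 PROOFS OF THE RESULTS IN SECTION 4

#### A.1.1 PROOF OF THEOREM 1

Subtracting $\max R$ from every reward shifts $J$ by a constant, so assume $R\le0$. Then $V^n_{\pi\circ\nu}(s)$ decreases to $V_{\pi\circ\nu}(s)$ as $n\to\infty$. Giving each initial state $s$ its own adversary $\nu_s$, we obtain from (2)

$$J(\pi)=\inf_{n,\,(\nu_s)}\ \sum_sP_0(s)\,V^n_{\pi\circ\nu_s}(s).\tag{4}$$

Each sum in (4) is a polynomial in $\pi$, because a trajectory of length $n$ from a given state has probability $\prod_{t<n}\pi(a_t|\nu(s_t))P(s_{t+1}|s_t,a_t)$ under $\pi\circ\nu$. Hence $\{\pi\in\Pi:J(\pi)\ge c\}$ is an intersection of closed sets, and so is closed. For $c<\sup J$ these sets are nonempty and nested. Since $\Pi$ is compact, they have a common point $\pi^*$, and $J(\pi^*)=\sup J$. ∎

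#### A.1.2 PROOF OF THEOREM 2

Put $x_j=\tilde\mu_E-\tilde\mu(\pi^{(j)})$ and $p_i=\tilde\mu_E-\tilde\mu(\psi^{(i)})$. By Step 1, $p_i$ is the shortest vector in $\operatorname{conv}\{x_0,\dots,x_{i-1}\}$. Feature expectations lie in $[0,1/(1-\gamma)]^k$, so $\|x_j\|\le D=\sqrt k/(1-\gamma)$.

Suppose the algorithm does not stop at iteration $i$, so that $p_i\ne0$. For $j<i$, the function $\theta\mapsto\|p_i+\theta(x_j-p_i)\|^2$ on $[0,1]$ is minimal at $0$, which gives $\langle p_i,x_j\rangle\ge\|p_i\|^2$. By Step 2, and because $p_i$ is a convex combination of these $x_j$,

$$\|p_i\|\le\min_{j<i}\Big\langle\frac{p_i}{\|p_i\|},x_j\Big\rangle\le\min_{j<i}\langle\mathbf w^{(i)},x_j\rangle\le\langle\mathbf w^{(i)},p_i\rangle.\tag{5}$$

Since $\|\mathbf w^{(i)}\|\le1$, this forces $\mathbf w^{(i)}=p_i/\|p_i\|$.

The expert is a candidate in Step 3, so $\langle p_i,x_i\rangle\le0$. The vector $(ip_i+x_i)/(i+1)$ lies in the next convex hull, and therefore

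$$\|(i+1)p_{i+1}\|^2\le\|ip_i+x_i\|^2\le\|ip_i\|^2+D^2.\tag{6}$$

Starting from $p_1=x_0$, we get $\|ip_i\|^2\le iD^2$, that is, $\|p_i\|\le D/\sqrt i$. The test in Step 1 thus succeeds no later than the iteration in (3).

Finally, $\|\phi(s)-\phi(\nu_E(s))\|\le L\delta$ for every $s$. Summing with weights $\gamma^t$ and taking expectations shows that $\mu$ and $\tilde\mu$ differ by at most $\varepsilon_0$ for every policy or mixture. Hence

$$\|\mu_E-\mu(\psi^{(T)})\|\le\varepsilon_0+\|p_T\|+\varepsilon_0\le\varepsilon.\qquad∎$$

#### A.1.3 PROOF OF COROLLARY 1

Let $x=\tilde\mu_E-\tilde\mu(\pi)$. As above, $\langle p,x\rangle\le0$ and $\|x\|\le D$. With the real weight $n=D^2/\|p\|^2$,

$$d^2\le\Big\|\frac{np+x}{n+1}\Big\|^2\le\frac{n^2\|p\|^2+D^2}{(n+1)^2}=\frac{D^2\|p\|^2}{D^2+\|p\|^2}.$$

This is the first inequality. The second holds because $k\ge1$. ∎

### A.2 PROOF OF PROPOSITION 1

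**The instance.** Define $t_1=1$, $m_j=t_j^2/(2+t_j)$ and $t_{j+1}=m_j/2$. The $t_j$ are positive and strictly decreasing, and hence so are the $m_j=2t_{j+1}$. The actions are $E,0,1,\dots,N$. Associate with them the vectors

$$z_E=(0,0),\qquad z_0=(-1,0),\qquad z_j=(1+t_j,\,t_j^2)\quad(1\le j\le N).$$

The states are the following distinct points of $[0,1]^2$: the initial state $s_*=(0,0)$ and the absorbing states $s_a=((2,2)-z_a)/3$. Action $a$ leads from $s_*$ to $s_a$. Take $\phi(s)=s$, the Euclidean metric, $B(s)=\{s\}$ and $\gamma=1/2$. Then Assumption 1 holds with the stated constants, and $\tilde\mu=\mu$.

The expert plays $E$. Since $\sum_{t\ge1}\gamma^t=1$,

$$\mu_E-\mu(\pi)=\tfrac13\sum_a\pi(a|s_*)\,z_a.\tag{7}$$

Every $z_a$ has nonnegative second coordinate, so the expert is optimal for the reward $\langle(0,1),\phi(s)\rangle$.

**The iterates.** Let $\pi^{(0)}$ play $0$. We show by induction that $\pi^{(i)}$ plays $i$ at $s_*$ for every $i\le N$. By (5), the weight points along the shortest vector in the convex hull of the previous $z_a$, provided that vector is nonzero. By (7), Step 3 then minimizes the inner product of this weight with $z_a$.

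The first weight is $(-1,0)$, for which the unique minimizer is $a=1$.

Suppose the actions so far are $0,\dots,i$, where $1\le i<N$, and put $u=(-m_i,1)$. Then $\langle u,z_0\rangle=m_i$, and for $1\le j\le N$,

$$\langle u,z_j\rangle=m_i+(2+t_j)(m_j-m_i)=(t_j-t_{i+1})^2-t_{i+1}^2-m_i.\tag{8}$$

By the first expression, $z_0,\dots,z_i$ lie in the half-plane $\langle u,z\rangle\ge m_i$, with $z_0$ and $z_i$ on its boundary. The shortest vector of this half-plane is the boundary point $m_iu/\|u\|^2$. Its first coordinate is in $(-1,0)$, so it lies on the segment $[z_0,z_i]$. Hence $\mathbf w^{(i+1)}=u/\|u\|$.

By the second expression in (8), $\langle u,z_j\rangle$ has a unique minimum over $1\le j\le N$ at $j=i+1$, and that minimum is negative. Since $\langle u,z_E\rangle=0$ and $\langle u,z_0\rangle>0$, Step 3 must select action $i+1$ with probability one. This completes the induction.

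Each of $z_0,\dots,z_N$ has norm at least $1$, so (7) proves the proposition. ∎

### A.3 EXISTENCE OF THE OPTIMAL ADVERSARY

This known fact (Zhang et al., 2020) serves only to justify the notation $\nu^*(\pi)$. We include a standard argument for completeness.

Fix $\pi$. There are finitely many adversaries, so $U(s)=\min_\nu V_{\pi\circ\nu}(s)$ is attained by some $\nu_s$. Define $\nu^*(s)=\nu_s(s)$. Conditioning $V_{\pi\circ\nu_s}(s)$ on the first step and using $V_{\pi\circ\nu_s}\ge U$ gives

$$U(s)\ge\sum_{a,s'}\pi(a|\nu^*(s))P(s'|s,a)\big[R(s,a,s')+\gamma U(s')\big].$$

Iterating yields $U(s)\ge V^n_{\pi\circ\nu^*}(s)-\gamma^n\max_{s'}|U(s')|$. Letting $n\to\infty$ gives $U\ge V_{\pi\circ\nu^*}$, and the reverse inequality holds by the definition of $U$. ∎
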